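# On Approximating the Best Stochastic Regular Grammar to Within O((log log L)²)

Claude

*Autonomous unpublished manuscript*

The problem is considered of finding a stochastic regular grammar of least cost for a list of strings. As in Van der Mude and Walker (1978), the cost is the sum of the denominators of the grammar plus the negative log-probability of the list. A randomized algorithm is given whose running time is polynomial in the total length $L$ of the list, repetitions included, and whose output has expected cost $O((\log\log L)^2)$ times the minimum. Nothing is assumed about the alphabet or the origin of the strings, and the minimum is over all grammars, ambiguous or not. It is also shown that an algorithm whose outputs are unambiguous must lose a factor $\Omega(L^{1/3}/\log L)$.

## 1. Introduction

A standard way to choose a theory for a body of observations is to add the size of the theory to the number of bits needed to describe the observations with its help, and to minimize the sum. Horning (1969) applied this rule, in Bayesian form, to stochastic grammars. The rule says which grammar is wanted, but not how to find it.

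Van der Mude and Walker (1978) formulated the regular case as the *free inference problem*. They solved it by a bounded search and showed that a best grammar may have to be ambiguous. They left open whether exponential time is necessary, and proposed looking for a fast algorithm whose output is guaranteed to be within a known amount of the best.

Much later work points against such a guarantee. The smallest deterministic automaton consistent with labeled strings cannot be approximated within any polynomial unless P = NP (Pitt and Warmuth, 1993). Approximating the maximum likelihood is hard for two-state probabilistic automata over variable alphabets (Abe and Warmuth, 1992). Learning probabilistic automata from samples includes learning noisy parities (Kearns *et al.*, 1994). Efficient learning algorithms accordingly make assumptions about the source (Clark and Thollard, 2004; Hsu *et al.*, 2012) or put queries to it (Liu and Moitra, 2024). Direct searches on a Bayesian criterion, such as that of Stolcke and Omohundro (1993), are heuristic. Logarithmic approximation ratios were obtained by Rytter (2003) and Charikar *et al.* (2005) for a different problem, that of the smallest nonstochastic context-free grammar for one string. We know of no published worst-case approximation algorithm for the free inference problem.

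In this paper we approximate the least cost within an expected factor $O((\log\log L)^2)$, on arbitrary data of total length $L$, in time polynomial in $L$. The main step is to show that any grammar, however ambiguous, gives a cheap fractional solution to a problem of covering the data by substrings of dictionary words. We solve that problem by linear programming and turn the solution back into a grammar.

Several ingredients come from elsewhere. The covering problem is a variant of the external macro schemes of Storer and Szymanski (1982), and we round it by the method of Raghavan and Thompson (1987). Our anchors adapt the synchronizing sets of Kempa and Kociumaka (2019). Lemma 5 is a two-sided relative of the phrase-counting argument of Ziv and Lempel (1978).

Section 2 contains the definitions. Section 3 bounds the cost of every grammar from below. Section 4 gives the algorithm and the main result, Theorem 3. Section 5 states what remains open.

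## 2. Notation and Definitions

Logarithms are to base 2, $\log^+x=\max(0,\log x)$, and all implied constants are absolute.

DEFINITION. A *stochastic regular grammar* (SRG) has a start symbol and productions $c/d\colon A\to aB$ and $c/d\colon A\to a$. The productions of $A$ have a common denominator $d$, the *index* of $A$, and their numerators are positive integers with sum $d$ and greatest common divisor 1. The *complexity* $C(G)$ is the sum of the indices. A *real grammar* has productions of the same forms with arbitrary real probabilities.

In constructions we do not combine equal productions or cancel common factors, since doing so only lowers $C(G)$.

DEFINITION. A *data set* $D$ is a list $\alpha_1,\dots,\alpha_n$ of nonempty strings, repetitions allowed, of total length $L$. The probability $P(\alpha\mid G)$ is the sum over all derivations of $\alpha$. Put
$$K(G)=-\sum_i\log P(\alpha_i\mid G),\qquad \operatorname{cost}(G)=C(G)+K(G).$$
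The *free inference problem* is to find an SRG of least cost. We call that cost OPT.

*Notation.* Let $\#$ be a new letter, and put
$$X=\#\alpha_1\#\cdots\#\alpha_n\#,\qquad J=\lceil\log|X|\rceil,\qquad \lambda=1+\lceil\log J\rceil .$$
For $L\ge4$ we have $\lambda=O(\log\log L)$. The *cuts* of $X$ are $0,\dots,|X|$, and the interval $[a,b]$ consists of the letters between cuts $a$ and $b$. We often identify an interval with its word.

A family of intervals covering a set of letters is *minimal* if no member can be removed. In a minimal family no letter lies in three members. Consequently, members two apart in the left-to-right order are disjoint, and an interval meets at most four members that it does not properly contain.

*Notation.* The least period of a word $w$ is $\operatorname{per}(w)$, and its prefix of that length is its *root*. We use two published facts.

(P) If $w,w'$ have a common substring of length $\operatorname{per}(w)+\operatorname{per}(w')$, then their least periods are equal and their roots are rotations of each other. This follows from the theorem of Fine and Wilf (1965).

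(S) A word of length $m$ has at most $2m$ distinct nonempty substrings of the form $vv$ (Fraenkel and Simpson, 1998).

DEFINITION. A *dictionary* is a set of words not containing $\#$. Its *weight* is the sum of their least periods. For a substring $w$ of a dictionary word, fix a shortest dictionary word $Y(w)$ containing it, and put
$$\operatorname{price}(w)=\lambda+\lceil\log(|Y(w)|/|w|)\rceil .$$
A *cover* is a family of intervals, called *pieces*, which are substrings of dictionary words and which cover all letters of $X$ other than $\#$. Its price is the sum of the prices of its pieces.

DEFINITION. Let $Y$ range over the $\#$-free words that are concatenations of at most two substrings of $X$. Let $I$ range over the nonempty intervals that are substrings of $Y$. We write $\Lambda$ for the minimum, over $x,y\ge0$, of
$$\sum_Y\operatorname{per}(Y)\,x_Y+\sum_{I,Y}\bigl(\lambda+\lceil\log(|Y|/|I|)\rceil\bigr)y_{I,Y},$$
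subject, at each position $i$ not holding $\#$, to
$$\sum_Y\sum_{I\ni i}y_{I,Y}\ge1,\qquad \sum_{I\ni i}y_{I,Y}\le x_Y\quad\text{for every }Y. \tag{1}$$
This linear program has size polynomial in $L$.

*Remark.* A dictionary word will become a cycle of nonterminals, which explains its weight. The logarithm in the price pays for leaving a cycle early when it was built for much longer journeys.

## 3. Results About Best Grammars

We first show that ambiguity cannot be set aside.

EXAMPLE 1. Let $D$ consist of the single string $a^L$, $L\ge4$, and put $d=\lceil\log L\rceil+1$. Take the productions $A_i\to aA_1$ for $i\le d$, $A_i\to aA_{i+1}$ for $i<d$, and $A_d\to a$, each with probability $1/2$. A derivation from $A_1$ survives $L-d-1$ steps with probability at least $1-L2^{-d}\ge1/2$. It then returns to $A_1$ and ends $d$ steps later with probability $2^{-d-1}$. So $\mathrm{OPT}=O(\log L)$.

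Now let $G$ be unambiguous, with complexity $C$. The derivation of $a^L$ cannot contain $C$ consecutive nonfinal steps of probability 1, since it would then cycle forever. Thus at least $\lfloor(L-1)/C\rfloor$ of its steps have probability at most $1-1/C$, and
$$\operatorname{cost}(G)\ge C+\lfloor(L-1)/C\rfloor/C=\Omega(L^{1/3}).\qquad ∎$$

From here through Lemma 5, fix a real grammar $G$ with $N$ nonterminals and $K=K(G)<\infty$, and put
$$\Phi=N+K+n .$$
We may assume that every nonterminal derives a terminal string, since deleting the others and renormalizing does not increase $K$.

We turn $G$ into a Markov chain with labeled transitions. Add a fresh copy of the start symbol. Direct all final productions to a new end state, which emits $\#$ and moves to that copy. Keep only the states reachable from it. The chain is irreducible and has at most $N+2$ states, and the two new states have equal stationary probability.

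Let $F_s(w)$ be the probability that the letters following state $s$ spell $w$. Let $B_s(v)$ be the probability, under the time-reversed chain, that the letters preceding $s$ spell $v$.

Let $Q$ be the law of the path $s_0,\dots,s_{|X|}$ from the end state, conditioned on spelling $X$. It is Markov in both directions. Each such path has the same probability forward as backward, so $Q$ has relative entropy $K$ with respect to either direction of the chain. By the chain rule, $K=\sum_i k_i^+=\sum_i k_i^-$, where $k_i^\pm\ge0$ is the expected conditional relative entropy of the forward or backward transition across letter $i$. For an interval $I$ put
$$\kappa(I)=\sum_{i\in I}\bigl(k_i^++k_i^-+\mathbf 1[X_i=\#]\bigr).$$
Thus $\kappa(X)=2K+n+1$.

DEFINITION. A path is *sure* if it does not emit $\#$ and, at each of its cuts, the state $s$, the word $v$ to the left, and the word $w$ to the right satisfy $B_s(v)>1/2$ and $F_s(w)>1/2$. Given a path spelling $X$, an interval is sure if its subpath is.

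Subpaths of sure paths are sure. If two sure paths are aligned at a common state, their letters agree wherever both are defined.

DEFINITION. Let $q_s^+(r)$ and $q_s^-(r)$ be the probabilities that $r$ steps of the chain from $s$, forward and backward respectively, form a path that is not sure. The *reach* $g(s)\in[1,|X|]$ is defined by
$$1/g(s)=\max\bigl(1/|X|,\ \max_{\pm,\ r=1,2,4,\dots}q_s^\pm(r)/r\bigr).$$

LEMMA 1. *Let $I$ be an interval.*

(i) *If $I=vw$, some state $s$ has $B_s(v)F_s(w)\ge2^{-\kappa(I)}$.*

(ii) *$Q(I\text{ is not sure})\le20\kappa(I)$.*

(iii) *$E_Q\sum_{0<t<|X|}1/g(s_t)=O(J\kappa(X))$.*

*Proof.* (i) Let $t$ be the cut between $v$ and $w$. A law concentrated on an event of probability $p$ has relative entropy at least $-\log p$. Applying this on each side of $t$ gives $E_Q[-\log(B_{s_t}(v)F_{s_t}(w))]\le\kappa(I)$.

(ii) Let $P_I$ be the law of the forward chain on $I$, with its first state distributed as under $Q$. The relative entropy of $Q$ on $I$ with respect to $P_I$ is at most $\kappa(I)$. It bounds the squared Hellinger distance, so for every event $E$,
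$$P_I(E)\le2Q(E)+2\kappa(I),\qquad Q(E)\le2P_I(E)+2\kappa(I). \tag{2}$$
In particular, $P_I$ fails to spell $I$ with probability at most $2\kappa(I)$. The conditional probability of failure, given the path so far, is a nonnegative martingale. It reaches $1/2$ with $P_I$-probability at most $4\kappa(I)$, and hence with $Q$-probability at most $10\kappa(I)$.

If a path spells $I$ and the martingale stays below $1/2$, all the conditions on $F$ hold. The conditions on $B$ are symmetric. Finally, if $I$ contains $\#$ then $\kappa(I)\ge1$.

(iii) By (ii) and (2), $E_Q\,q^+_{s_t}(r)\le42\kappa([t,t+r])$. This remains true when the interval must be truncated at the end of $X$, since it then contains $\#$. Hence $\sum_tE_Q\,q^+_{s_t}(r)/r\le42\kappa(X)$, and likewise backward. Sum over the powers of two $r\le|X|$. ∎

The next lemma stores sure intervals at a weight proportional to the number of states they use. A *middle cut* of $u$ is one at distance at least $|u|/4$ from both ends.

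LEMMA 2. *Fix a path, a set $S$ of states, and a family of nonempty sure intervals $u$, each having at least $|u|/8$ middle cuts with states in $S$. There are $x_Y\ge0$ such that*
$$\sum_Y\operatorname{per}(Y)x_Y=O(|S|),\qquad \sum_{Y\text{ contains }u}x_Y\ge1\quad\text{for each }u .$$
*The words used are allowed in (1) and have length at most $2\max|u|$.*

*Proof.* Discard each interval whose word is a proper substring of the word of another. Say that $s\in S$ *serves* $u$ if it occurs at a middle cut of $u$. If $s$ serves both $u$ and $u'$, then $|u'|<3|u|$, since otherwise alignment at $s$ would place $u$ properly inside $u'$.

Two occurrences of a state in $u$ at distance $d$ make $d$ a period of $u$. So a state occupies at most $3|u|/(2\operatorname{per}(u))$ middle cuts, and at least $\operatorname{per}(u)/12$ distinct states serve $u$.

For each serving state $s$, align at $s$ all the intervals it serves, at every middle cut where it occurs, and let $Y_s$ be their union. This is a concatenation of two substrings of $X$. Its length is at most $\frac32\max|u|$, and is less than $5|u|$ for each $u$ served by $s$. Add $480/|Y_s|$ to $x_{Y_s}$. This costs at most 480 per state and provides for every $u$ with $\operatorname{per}(u)>|u|/8$.

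Classify the remaining intervals by their roots up to rotation. Two of them served by one state overlap, when aligned, in at least $\frac12\min(|u|,|u'|)>\operatorname{per}(u)+\operatorname{per}(u')$ letters. By (P) they belong to the same class. In each class, extend a longest word by one period and add 1 to its variable. The extended word contains every word of the class. Its period is at most 12 times the number of states serving the class, and these sets of states are disjoint. ∎

We can now bound the linear program by the grammar.

THEOREM 1. $\Lambda=O(\lambda\Phi)$.

*Proof.* Cut $X$ greedily into $M=O(K+n)$ *segments*, each of which is a single letter or has $\kappa\le1/40$. Draw a path from $Q$. By Lemma 1, each segment of the second kind is sure with probability at least $1/2$.

1\. *Choice of intervals.* Let $\rho^+(t)$ and $\rho^-(t)$ be the least $r$ for which $[t,t+r]$, respectively $[t-r,t]$, is not sure. Call a nonempty maximal sure interval $u$ *tight* if $\min(\rho^+(t),\rho^-(t))\le2|u|$ at all its cuts. If $u$ is not tight, it is covered by two sure intervals of length $2|u|$. By downward induction on length, every sure interval is therefore covered by tight ones.

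Let $\mathcal U$ be a minimal family of tight intervals covering the sure segments. Each member contains an end letter of a segment, so $|\mathcal U|\le4M$.

Call $u\in\mathcal U$ *long* if $|u|\ge16$. For long $u$, define $j(u)=j$ by $2^j\le|u|/2<2^{j+1}$, and let $T_u$ consist of its first $2^j$ middle cuts. Put
$$d(u)=\frac1{|T_u|}\sum_{t\in T_u}\bigl|\log(g(s_t)/|u|)\bigr| .$$
In the next two steps we show that
$$E\sum_{u\text{ long}}d(u)=O(\lambda(K+n)). \tag{3}$$

2\. *Reach below length.* We have $\log^+(|u|/g)\le\log J+|u|/(Jg)$. Also $|T_u|>|u|/4$, and a cut belongs to at most two sets $T_u$. So the terms with $g(s_t)<|u|$ contribute at most
$$4\lambda M+(8/J)\sum_{0<t<|X|}1/g(s_t).$$
Lemma 1(iii) gives the required bound.

3\. *Reach above length.* For each $j$ choose a uniform residue modulo $2^j$, independently of the path. Let $t(u)$ be the cut of $T_u$ with the residue chosen for $j(u)$. It is uniform on $T_u$.

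Now fix the residues. Call $(t,j)$ a *candidate* if $j\le J$, and $t$ has the chosen residue and lies within $2^{j+2}$ of an endpoint of a segment. There are $O(JM)$ candidates, they do not depend on the path, and they include every $(t(u),j(u))$.

For a list $\sigma$ of at most $4M$ candidates with $t_1<\dots<t_k$, put $t_{k+1}=|X|$, $r_i=2^{j_i+3}$, and
$$Z_\sigma=\prod_i\frac{g(s_{t_i})}{r_i}\,\mathbf 1\bigl[\rho^+(t_i)\le\min(r_i,t_{i+1}-t_i)\bigr].$$
The $i$th factor depends only on the path between $t_i$ and $t_{i+1}$. Under the unconditioned chain, its expectation given the earlier path is at most 1, by the definition of reach. Hence $E_QZ_\sigma\le2^K$. There are $2^{O(\lambda M)}$ lists, so Jensen's inequality gives
$$E_Q\log\max_\sigma Z_\sigma\le K+O(\lambda M). \tag{4}$$
The same holds backward.

Number the members of $\mathcal U$ from left to right. Since $2|u|<2^{j(u)+3}\le4|u|$, tightness gives each long $u$ a sign for which $\rho^\pm(t(u))\le2^{j(u)+3}$. Divide the long members into eight classes by this sign and by their number modulo 4.

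The interval between the chosen cuts of two members of a class properly contains a member of $\mathcal U$, so it is not sure. Thus all the indicators equal 1 for any list drawn from one class, in the direction of its sign. Applying (4) to the members with $g(s_{t(u)})>2^{j(u)+3}$ gives
$$E\sum_u\log^+\bigl(g(s_{t(u)})/|u|\bigr)\le8K+O(\lambda M).$$
Averaging over the residues completes the proof of (3).

4\. *The solution.* Let $\Delta(u)$ be the least power of two that is at least $\max(1,2d(u))$. It takes $O(\lambda)$ values. For each $\Delta$ and integer $i$, apply Lemma 2 to
$$\{u:\Delta(u)=\Delta,\ i\Delta\le\log|u|<(i+1)\Delta\}$$
and
$$S=\{s:(i-1)\Delta\le\log g(s)<(i+2)\Delta\}.$$
Its hypothesis holds by Markov's inequality on $T_u$. For fixed $\Delta$ a state lies in at most three sets $S$, so the total weight is $O(\lambda N)$.

Distribute $y$-mass 1 for each $u$ among the words containing it, in proportion to the $x$-values from its own application of Lemma 2. This costs at most $\lambda+\Delta(u)+1$. Add the $x$-vectors and double the sum. The second constraint of (1) now holds, since a letter lies in at most two members.

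For each short member, and each single-letter segment other than $\#$, use its own word and add 1 to both variables. This costs $O(\lambda M)$.

Finally, average over the path and double again. Each letter other than $\#$ was covered with probability at least $1/2$, so the result satisfies (1). By (3) its value is $O(\lambda\Phi)$. ∎

## 4. A Grammar Construction Algorithm

The algorithm has four steps. It rounds the linear program, merges frequent sequences of pieces, synchronizes the pieces, and builds a grammar. The grammar $G$ of Section 3 enters only in the analysis.

**Step 1: rounding.**

LEMMA 3. *In randomized polynomial time we can find a dictionary of expected weight $O(\lambda\Lambda)$, with words of length at most $2|X|$, and a cover of expected price $O(\Lambda)$.*

*Proof.* Solve (1). Partition each data string from left to right into *elements*, each as long as possible subject to being contained in intervals of total $y$-mass at least $1/2$. By maximality, intervals of mass at least $1/2$ end in each element. So there are at most $2\Lambda$ elements. By the second constraint, the words containing an element have total $x$-value at least $1/2$.

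We first build a reserve dictionary. Except for its two end letters, an element can be covered by $O(J)$ intervals $v$, each having $|v|$ further letters of the element on both sides. To do this, let the lengths double from each end and use at most two more intervals in the middle.

Process all these intervals in order of nonincreasing length $h$. Skip $v$ if it is a substring of a word already stored. Otherwise consider the $h+1$ windows of length $2h$ centered at the cuts of $v$. Each contains $v$.

- If the windows are distinct words, select them all and store their union.
- Otherwise take two equal windows at the least distance $p$. Store their union, which has period $p$, and select the $p$ distinct consecutive windows beginning with the first.

The weight stored is at most three times the number of windows selected. A selected window is never a substring of one selected for an earlier $v$. Since lengths do not increase, no two selected windows can occur in a word with a common center.

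The selected windows occurring in a word $Y$ therefore have distinct centers modulo $\operatorname{per}(Y)$, and there are at most $\operatorname{per}(Y)$ of them. Each selected window lies in an element, so their total number is at most $2\sum_Y\operatorname{per}(Y)x_Y$. After adding the end letters, the reserve has weight $O(\Lambda)$ and covers any element at price $O(J^2)$.

Now add each $Y$ to the dictionary independently with probability $p_Y=\min(1,32\lambda x_Y)$. Put $y'_{I,Y}=y_{I,Y}/p_Y$ if $Y$ is added, and $0$ otherwise. The $y'$-mass of intervals containing a given element has mean at least $1/2$, and each $Y$ with $p_Y<1$ contributes at most $1/(32\lambda)$. By Chernoff's bound the mass is below $1/4$ with probability at most $e^{-2\lambda}\le J^{-2}$.

Cover the elements for which this happens from the reserve, and use $4y'$ for the rest. This is a fractional cover of expected price $O(\Lambda)$. Interval matrices are totally unimodular, so the cheapest cover, which dynamic programming finds, costs no more. ∎

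**Step 2: merging.** Keep the cover minimal throughout. While some $\#$-free word $W$ has $|W|$ disjoint occurrences each containing two pieces, add $W$ to the dictionary and replace each pair of pieces by its occurrence of $W$.

Each repetition lowers the number of pieces, and lowers the price by at least the added weight. By Theorem 1, we finish with expected weight $O(\lambda^2\Phi)$ and expected price $O(\lambda\Phi)$. Call the resulting dictionary and pieces *old*.

**Step 3: synchronization.** Equal passages of the data may have been cut in unrelated ways. We now restrict the possible cuts.

For each power of two $h$ with $4\le h\le|X|/2$, call a word of length $h$ *smooth* if it has a period at most $h/4$. Mark each nonsmooth word of length $h$ occurring in $X$ independently with probability $\min(1,12J/h)$.

DEFINITION. An occurrence of a word of length $h$ is an *anchor* if the word is marked, or if it is smooth and a shift by one position gives a nonsmooth word. A $\#$-free interval of any sequence is *admissible* if it is one of the following.

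- An interval of length less than 8.
- A *run*, that is, an interval of length at least eight times its least period which cannot be extended with that period.
- An *arm*. Given an anchor of length $h$ and a power of two $b\le4|X|$, the right arm is the longest interval, of length between $h$ and $4h$, that begins with the anchor and is a substring of an old dictionary word of length at most $b$. Left arms are symmetric.

Admissibility depends only on the interval and one further letter on each side.

Replace each old piece $I$ with $|I|\ge8$ as follows, choosing $h$ so that $2h\le|I|<4h$. If $\operatorname{per}(I)\le h/4$, extend $I$ to a run. Otherwise choose an anchor of length $h$ in $I$ and take its two arms, with $|Y(I)|\le b<2|Y(I)|$. These cover $I$. If there is no anchor, the step *fails*.

From the resulting intervals, discard those properly contained in another, and take a minimal subcover. These are the *new* pieces.

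LEMMA 4. *Step 3 fails with probability at most $|X|^{-3}$. If it succeeds, then:*

(i) *the dictionary can be enlarged so that its weight and the price of the new cover are within constant factors of the old values, with all words of length $O(J|X|)$;*

(ii) *the union of any 40 consecutive new pieces of a string contains two old pieces.*

*Proof.* Suppose $\operatorname{per}(I)>h/4$. By (P), its substrings of length $h$ are not all smooth. If some are smooth, there is an anchor. If none is, the first $h/4$ are distinct, and all are unmarked with probability at most $e^{-3J}\le|X|^{-4}$. There are at most $|X|$ old pieces.

(i) An arm replacing $I$ has price at most $\operatorname{price}(I)+3$. It remains to provide for each new piece $R$ obtained by extension to a run.

Let $p=\operatorname{per}(R)$, and let $z$ be the lexicographically least rotation of its root. Suppose $R$ contains $k\ge1$ old pieces. It meets at most $k+4\le5k$ old pieces, so its longest intersection $w$ with an old piece $I$ has $|w|\ge\max(8p,|R|/(5k))$. Put $Y=Y(I)$, and suppose first that $k<J$.

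If $\operatorname{per}(Y)=p$, then $I\subseteq R$. Add the word $z^{\lceil5J|Y|/p\rceil+1}$. It contains $R$ and gives it price at most $\operatorname{price}(I)+O(\lambda)$. At most one such word is added for each $Y$.

If $\operatorname{per}(Y)\ne p$, then (P) gives $|w|<2\operatorname{per}(Y)$. So $w$ occurs within the first $3\operatorname{per}(Y)$ letters of $Y$. Choose a power of two $e$ with $4ep\le|w|<8ep$, and add $z^{40Je+1}$. This contains $R$ and gives it price $O(\lambda)$. Now $w$ contains the $p$ squares $v^ev^e$, where $v$ is a rotation of $z$, and distinct pairs $(z,e)$ give distinct squares. By (S), the weight added in this way is at most six times the old weight.

If $k\ge J$, add $z^{\lceil|X|/p\rceil+1}$ instead, for a price $O(\lambda k)$. There is one such word for each $z$, and the same two cases bound their total weight.

An old piece lies in at most two new pieces, so the prices sum as claimed.

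(ii) Each old piece is covered by at most two replacement intervals. Neither properly contains a new piece, so the old piece meets at most eight new pieces. Take old pieces meeting the tenth and the thirtieth of the forty. ∎

From now on, pieces are new pieces.

DEFINITION. The *pattern* of a piece $I$ records the word spanned by $I$ and the next 39 pieces of its string (or all that remain), the positions of these pieces in that word, and whether the last one ends the string. Its *type* is defined in the same way with the next 40 pieces. Let $\ell(I)$ be the length of the span of its type, and $m(I)$ the number of pieces of that type. Let $n_i$ be the number of data strings whose first piece has the same type as that of $\alpha_i$.

The type of $I$ determines the patterns of both $I$ and its successor. A pattern that ends the string determines the type.

Any other pattern, with span $W$, belongs to fewer than $41|W|$ pieces. Indeed, occurrences whose piece numbers are congruent modulo 41 have disjoint spans, so Lemma 4(ii) and Step 2 apply.

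We next show that types are, on average, about as frequent as they are long. In expectations, quantities are counted as zero when Step 3 fails.

LEMMA 5. $\displaystyle E\Bigl[\sum_I\log^+\frac{\ell(I)}{m(I)}+\sum_{i=1}^n\log\frac n{n_i}\Bigr]=O(\lambda\Phi).$

*Proof.* A *view* $\omega$ of $I$ consists of its type, the letter on each side of its span, and one of the $\ell(I)$ cuts that precede a letter of the span. The cut divides the extended span into words $v_\omega,w_\omega$. At most $|X|^2$ distinct views occur. Put
$$H_s=\sum_\omega B_s(v_\omega)F_s(w_\omega),$$
the sum being over distinct views. We claim that $EH_s\le H$ for a fixed $H=J^{O(1)}$, $H\ge1$.

Fix the old dictionary and any two-sided sequence $\zeta$. In $h/4$ consecutive starting positions of $\zeta$, the nonsmooth words of length $h$ are distinct. So more than $20J$ of them are marked with probability at most $2^{-20J}$. By (P), the smooth words there occupy consecutive positions, and at most two of them are anchors.

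Hence, except with probability at most $|X|^{-2}$, every such range within $6|X|$ of the origin has $O(J)$ anchors, for every $h$. Each letter within $|X|$ of the origin then lies in $O(J^3)$ arms.

A letter also lies in $O(J)$ runs of length at most $|X|$. Indeed, a run through it with period in $[p,2p)$ includes $4p$ letters starting or ending with it, and by (P) there is at most one such run for each side.

A view matching $\zeta$ at the origin can be specified one piece at a time, each being an admissible interval through an already known letter. It has at most 41 pieces. So the expected number of matching views is $J^{O(1)}$. Drawing the two sides of $\zeta$ independently from state $s$ proves the claim.

Put $\varphi(\omega)=\sum_sB_s(v_\omega)F_s(w_\omega)$, and let $I^*$ be the extended span of $I$. By Lemma 1(i), $\varphi(\omega)\ge2^{-\kappa(I^*)}$ for each view of $I$. Since $\log^+x\le x$,
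$$\log^+\frac{\ell(I)}{m(I)}\le\log H+\kappa(I^*)+\frac{\ell(I)\varphi(\omega)}{m(I)H}.$$
Average over the $\ell(I)$ views of $I$, and sum over $I$. The first terms sum to at most a constant times the price of the cover. The second sum to $O(\kappa(X))$, since a letter lies in boundedly many extended spans. A view of $I$ belongs to at most $m(I)$ pieces, so the third sum to at most $\sum_sH_s/H$, whose expectation is at most $N+2$.

For the remaining sum, let $s$ be the fresh start state, and let $\omega_i$ be the view of the first piece of $\alpha_i$ at its left end. Then $B_s(v_{\omega_i})=1$ and $F_s(w_{\omega_i})\ge P(\alpha_i\mid G)$. Views refine types, so Gibbs' inequality gives
$$\sum_i\log(n/n_i)\le\sum_i\log\bigl(H_s/F_s(w_{\omega_i})\bigr)\le K+n\log(1+H_s).$$
Jensen's inequality completes the proof. ∎

**Step 4: the grammar.** The device of Example 1 lets us obtain small probabilities from small indices.

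LEMMA 6. *Let $\Psi=\sum_I[\operatorname{price}(I)+\log^+(\ell(I)/m(I))]$. In polynomial time we can construct an SRG $G'$ with*
$$C(G')=O(\text{weight}+\Psi),\qquad K(G')\le O(\Psi)+\sum_i\log(n/n_i).$$

*Proof.* 1. *Groups.* Consider the pieces with a given $Y(I)=Y$, and put $p=\operatorname{per}(Y)$. A pattern with at least $p$ pieces forms a group. Pack the other patterns, without dividing any, into groups of fewer than $2p$ pieces, all but at most one having at least $p$.

For a group of $\gamma$ pieces, put $f=2(|Y|+\gamma)$. By the remarks on patterns, each piece $I$ of the group satisfies $\gamma<2|Y|$, or $\gamma<41\ell(I)$, or $\gamma=m(I)$. Also $|Y|\le\ell(I)2^{\operatorname{price}(I)}$. Summing over all groups, we obtain
$$\sum_I\log(f/m(I))=O(\Psi). \tag{5}$$

2\. *Cycles.* Give the group $c=p\lceil\gamma/p\rceil$ nonterminals $V_i$, with subscripts modulo $c$. Let the letters $z_i$ spell repetitions of the root of $Y$. The total length of all cycles is at most the weight plus twice the number of pieces.

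Fix an occurrence in $Y$ of each word of a piece. Its last letter then has a position $v$ on the cycle, called its *exit*. If $\mu_v>0$ pieces of the group have exit $v$, put $d_v=\lceil\log(f/\mu_v)\rceil$. Thus $1\le d_v=O(J)$.

3\. *Productions.* For each exit introduce $S_{v,j}$ and $S'_{v,j}$ for $1\le j\le d_v$, and $E_v=S_{v,0}=S'_{v,0}$. Use the productions
$$\tfrac12\colon S_{v,j}\to z_{v-j}S_{v,j-1},\qquad \tfrac12\colon S_{v,j}\to z_{v-j}V_{v-j+1},\qquad 1\colon S'_{v,j}\to z_{v-j}S'_{v,j-1}.$$
The productions of $V_i$ have equal probabilities. They are $V_i\to z_iV_{i+1}$, together with $V_i\to z_iS_{v,d_v}$ for each exit with $v-d_v\equiv i+1$. There are $O(J)$ of them.

The *entry* for the last $x\ge1$ letters of a piece with exit $v$ is $S'_{v,x-1}$ if $x-1\le d_v$, and $V_{v-x+1}$ otherwise.

For each type with exit $v$ and multiplicity $m$, give $E_v$ a production of probability $m/\mu_v$ that emits $z_v$. If the piece ends its string, the production is final. Otherwise it leads to the entry for the letters of the next piece that are not yet covered. The type determines this entry.

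Similarly, the start symbol has one production for each type of first piece, with probability $n_i/n$. It emits the first letter, and either is final or leads to the entry for what follows.

The indices of the nonterminals belonging to exit $v$, together with its contribution to the cycle, total $3d_v+\mu_v+1$. By (5), $C(G')$ is as claimed.

4\. *Probability.* Start at the entry of a piece $I$ with exit $v$. From $S'_{v,x-1}$ we reach $E_v$ with certainty. From $V_{v-x+1}$ we need to be at $V_{v-d_v-1}$ after $x-d_v-2$ steps.

Until an exit nonterminal is reached, all paths spell the correct letters. Each exit $v'$ is offered at most $|Y|/c+1$ times, and each offer leads to $E_{v'}$ with probability at most $\mu_{v'}/f$. So the probability of an early exit is at most
$$(|Y|/c+1)\gamma/f\le1/2 .$$
From every $V$, and every $S$ other than an exit, the next step leads to the cycle with probability $\Omega(1/J)$. We are therefore at $V_{v-d_v-1}$ on time with probability $\Omega(1/J)$.

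From there we reach $E_v$ on time with probability $\Omega(2^{-d_v}/J)$, and choose the required production with probability $m(I)/\mu_v$. The product is $\Omega(m(I)/(fJ^2))$. Multiplying over the pieces and using (5) bounds $K(G')$. ∎

THEOREM 2. *There is a randomized algorithm, polynomial in $L$, whose output SRG $G'$ satisfies*
$$E\,C(G')=O(\lambda^2(N+K(G)+n)),\qquad E\,K(G')=O(\lambda(N+K(G)+n))$$
*for every real grammar $G$, where $N$ is the number of nonterminals of $G$.*

*Proof.* Perform Steps 1–4, and apply Theorem 1 and Lemmas 3–6. If Step 3 fails, output the grammar with a separate chain for each data string. Its cost is $O(LJ)$, so failure adds $O(1)$ to the expectations. ∎

The bound refers only to the number of nonterminals of $G$. It therefore applies to other measures of size as well.

COROLLARY 1. *Suppose no string makes up more than half of the list $D$. Measure real grammars by their number of nonterminals, or by their number of productions. In either case the algorithm approximates the least value of size plus $K$ within an expected factor $O(\lambda^2)$.*

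*Proof.* Gibbs' inequality gives $K(G)\ge n$. Both measures are at least $N$, and for an SRG both are at most its complexity. ∎

For the free inference problem we can remove the term $n$ on all data.

THEOREM 3. *There is a randomized algorithm which, for any data set of total length $L\ge4$, runs in time polynomial in $L$ and outputs an SRG of expected cost $O((\log\log L)^2)\cdot\mathrm{OPT}$.*

*Proof.* We construct polynomially many grammars and return one of least cost. Costs can be compared exactly, since $2^{-\operatorname{cost}}$ is a rational number computable in polynomial time. One candidate is the grammar of Theorem 2, which suffices when $n\le16\,\mathrm{OPT}$.

Let $\alpha$ be a most frequent string, and call the $r$ strings of $D$ different from it *exceptional*. Let $U_0,\dots,U_{|\alpha|-1}$ be a chain in which $U_i$ generates, with certainty, $\alpha$ without its first $i$ letters. If $r=0$, this chain is the other candidate.

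Otherwise, let a *step* of a string mean a letter together with an indication of whether it is last. Let $k$ be the number of initial steps common to all the strings. Suppose step $k+1$ of the exceptional strings takes $\rho$ values, the value $\sigma$ occurring $r_\sigma$ times. Delete the first $k+1$ letters of these strings, and apply Theorem 2 to the nonempty remainders, if any, obtaining $G''$.

For each $0\le j\le k$, $1\le d\le n$, and $0\le e\le n$, form a candidate with further nonterminals $Z_0,\dots,Z_k$ and start symbol $Z_0$.

- For $i<k$, $Z_i$ emits the common letter. It moves to $Z_{i+1}$ with probability $1/d$ if $i<j$, and with probability 1 if $i\ge j$. Otherwise it moves to $U_{i+1}$.
- $Z_k$ has the production of $U_k$ with numerator $e$. For each $\sigma$, it has a production with numerator $\lceil\rho r_\sigma/r\rceil$ that performs $\sigma$ and, unless final, enters $G''$.

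Productions of probability zero are omitted. Put $\theta=d^j(1+e/(2\rho))$. The numerators for the steps $\sigma$ sum to at most $2\rho$. So $\alpha$ has probability at least $1-1/\theta$, and the production for $\sigma$ is used with probability at least $r_\sigma/(2\theta r)$. When $\theta\ge2$, the cost is at most
$$2|\alpha|+jd+e+2\rho+\operatorname{cost}(G'')+\frac{2n}\theta+r\log(2\theta)+\sum_\sigma r_\sigma\log\frac r{r_\sigma}. \tag{6}$$

Suppose now that $n>16\,\mathrm{OPT}$, and let $\hat G$ be a best grammar. Some data string has probability at least $2^{-1/16}$. Every string different from it contributes more than 1 to $K(\hat G)$. So that string is $\alpha$, and $r\le\mathrm{OPT}$.

Put $\delta=1-P(\alpha\mid\hat G)$ and $x=n/(8\,\mathrm{OPT})>2$. Since $(n-r)\delta\le K(\hat G)$, we have $\delta\le1/(4x)$. An exceptional string has probability at most $\delta$, so $r\log x\le\mathrm{OPT}$.

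Call a nonterminal of $\hat G$ *faithful at $i$* if it generates $\alpha$ without its first $i$ letters with probability greater than $1/2$. There is one for each $i<|\alpha|$, and none is faithful at two places. Hence $|\alpha|\le\mathrm{OPT}$, which settles the case $r=0$.

If $r>0$, at least $\rho/2$ values $\sigma$ differ from step $k+1$ of $\alpha$. For one of them, the common steps followed by $\sigma$ have probability at most $2\delta/\rho$. Take a derivation beginning in this way. Let its first nonterminals be $A_0,\dots,A_k$, with indices $d_0,\dots,d_k$. There are two cases.

1. Some $A_j$ is not faithful at $j$. Take the least such $j$ and put $e=0$. Then $d_0\cdots d_{j-1}\ge1/(2\delta)$.
2. Every $A_i$ is faithful at $i$. Put $j=k$ and $e=d_k$. Then $d_0\cdots d_{j-1}e\ge\rho/(2\delta)$.

In both cases the indices in the product belong to distinct nonterminals. Let $d$ be the mean of $d_0,\dots,d_{j-1}$ rounded up, or 1 if $j=0$. Then $jd+e\le2\,\mathrm{OPT}$, and the inequality of arithmetic and geometric means gives $\theta\ge x$.

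Lower $e$, $j$, and $d$ by units for as long as $\theta\ge x$ can be kept. At the end, if $e>0$ or $j=1$, then $\theta\le2x$. Otherwise $j\ge2$ and $d^{j-1}<x$. In either case $x\le\theta\le x^2$.

For these parameters every term of (6), apart from $\operatorname{cost}(G'')$, is $O(\mathrm{OPT})$. In particular, the last is at most $K(\hat G)$ by Gibbs' inequality.

Finally, give $\hat G$ a new start symbol that behaves as its nonterminal after $k+1$ steps, conditioned on the derivation not having ended. This real grammar gives each remainder at least the probability that $\hat G$ gave the whole string. So Theorem 2 gives $E\operatorname{cost}(G'')=O(\lambda^2\,\mathrm{OPT})$. ∎

## 5. Conclusions

Theorem 3 gives a guarantee of the kind that Van der Mude and Walker proposed, with no information beyond the strings. Example 1 shows that their decision to allow ambiguous outputs is necessary for it. Theorem 2 also shows that, when no string makes up more than half of the data, making productions and real probabilities free of charge lowers the least cost by at most a factor $O((\log\log L)^2)$.

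The guarantee is multiplicative in the cost, that is, in the logarithm of the Bayesian score. It does not say that a source is identified. The time is polynomial when repetitions are written out, and its exponent is large. The algorithm has not been implemented.

We have proved no hardness result, and we do not know whether a constant ratio is possible. One factor $\lambda$ arises from the values of $\Delta$ in Theorem 1 and another from rounding, and it may be possible to avoid paying both. The context-free case would require a different argument, since Section 3 depends on reversing a Markov chain.
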